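# Limits of Planned Semi-Synchronous Federated Learning over Mobile Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-synchronous federated learning closes each round with updates from $A$ of the $n$ user equipments (UEs). The scheduler of PerFedS² chooses these UEs in advance and then allocates the bandwidth. We bound the time that such planning can save. We assume that local iterations are independent, with a UE-specific law for the computing time and the channel, and that the channel is constant during each upload. Suppose that all UEs participate equally often and that $G=n/A$ is an integer. Then no precomputed schedule delivers updates more than 4 times as fast as synchronous training, and for round robin the exact limit is $2-1/G$. If the server instead reserves the round of each upload when it sends out the model, knowing all iterations already under way, the largest possible speedup is $(1+o(1))\ln G/\ln\ln G$. These limits hold even if the bandwidth allocation knows the future. For arbitrary participation frequencies, and staleness up to four mean participation periods, we determine the optimal time of precomputed schedules within a factor of 4 in each direction. With private sub-bands the factor is 2, and it is sharp in both directions.

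## I. Introduction

In synchronous federated learning (FL), every round waits for the slowest UE. Semi-synchronous, or buffered, training reduces this delay by aggregating only $A$ updates at a time [1], [2].

You et al. [1] develop this idea for personalized FL over a shared wireless uplink.1. They fix a participation frequency for each UE.
2. A greedy algorithm turns these frequencies into a recurrent scheduling pattern.
3. The bandwidth is allocated so that the updates arrive in that pattern.

Planning keeps fast UEs from dominating the model. It also commits the server to a UE before it knows whether that UE will straggle. We ask how much time any schedule and allocation can save under such a commitment.

Several works analyse the running time of particular protocols. Dutta et al. [3] study first-come aggregation with random computing times. Alahyane et al. [4] use queueing networks, and [5] studies groups taking turns on a shared channel. Begunov and Tyurin [6] identify regimes in which synchronous methods are nearly optimal. The cost of early commitment has also been studied for independent jobs on parallel machines [7]. To our knowledge, no earlier bound covers all planned semi-synchronous schedules.

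There are two difficulties. First, a schedule may be aperiodic or bursty, so it need not split into blocks resembling synchronous rounds. Second, the allocation can make every round length depend on every UE's randomness.

Our contributions are as follows. All results use the independence and channel assumptions of Section III-A.

- We characterize the optimal time of precomputed schedules, for arbitrary frequencies, by a one-round benchmark (Theorems 1 and 4). The factor is 4 in each direction, or a sharp 2 with private sub-bands. The upper bound allows staleness of four mean participation periods.
- For equal frequencies and integer $G=n/A$, the largest speedup of round robin is exactly $2-1/G$. If the UEs are statistically identical, no planned policy does better (Theorem 3).
- In the same setting with heterogeneous UEs, the largest speedup of adaptive reservations is $(1+o(1))\ln G/\ln\ln G$ (Theorems 2 and 5). Reservations therefore beat precomputed schedules by an unbounded, but slowly growing, factor.

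The proofs borrow several ideas. Lemma 2 is an ex-ante relaxation of the kind used for prophet inequalities [8], [9], and the proof of Theorem 1 resembles the local-ratio method for intervals [10]. Theorem 2 uses the congestion estimate of randomized rounding [11]. Theorem 4 extends the dyadic decomposition of [12], [13] to $A$ uploads per round.

The order $\log/\log\log$ and nested constructions also occur in online interval selection [14], [15]. There the intervals are given and a disjoint family is chosen online. Here the intervals themselves are chosen online.

Section II defines the policies, and Section III gives the model. Section IV states the lower bounds, and Section V constructs matching schedules. Section VI evaluates the bounds on examples.

## II. Semi-Synchronous Scheduling Mechanisms

### A. Review: Semi-Synchronous Training

Round $k\ge1$ aggregates the updates of a set $\mathcal A_k$ of exactly $A$ UEs and ends at time $t_k$, where $0=t_0\le t_1\le\cdots$. These UEs then receive the new model; we say that they are *dispatched*. All UEs are dispatched in round 0.

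A *job* is one local iteration. If it is dispatched in round $s$ and aggregated in round $f$, it *covers* rounds $s+1,\dots,f$. Its *length* $f-s$ measures its staleness. Each round is covered by exactly one job of each UE.

Let $N_i(K)$ count the uploads of UE $i$ in rounds $1,\dots,K$. A policy has *frequencies* $\nu\in(0,1]^n$ if $\mathbb E N_i(K)/K\to\nu_i$ for all $i$. Thus $\sum_i\nu_i=A$, and $\nu_i=A\eta_i$ in the notation of [1].

### B. Planned Policies

**Definition 1.** A *precomputed schedule* is a fixed sequence $(\mathcal A_k)$. When $n=AG$, *round robin* cycles through a fixed partition of the UEs into $G$ groups of size $A$.

Algorithm 2 of [1] produces a precomputed schedule.

**Definition 2.** A *reservation policy* handles dispatches one at a time, in order of rounds. At each dispatch it names the round in which the new job will be aggregated. It may use a random seed and complete knowledge of all previously dispatched jobs, finished or not. It does not know the new job's computing time or channel. Every round must receive exactly $A$ reservations.

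Precomputed schedules are special reservation policies. The first-come rule in Algorithm 1 of [1], run without an imposed pattern, is not one. We compare with it in Section VI-B.

## III. System Model and Problem Formulation

### A. Communication Model

Normalize the total bandwidth to 1. A job has a *type* $\xi=(c,z,r)$, consisting of a computing time $c\ge0$, a payload $z\ge0$ and a rate function $r$ on $[0,1]$.

**Assumption 1.** Each $r$ is continuous, concave and nondecreasing, with $r(0)=0<r(1)$.

**Assumption 2.** Each job of UE $i$ draws its type at dispatch from a law $\mathcal D_i$, independently of everything earlier, including its reservation. Moreover, $\mathbb E[c+z/r(1)]<\infty$.

Assumption 1 includes the Shannon rate $r(b)=b\ln(1+g/b)$ used in [1]. The gain $g$ may be constant or redrawn for each upload. We do not cover the variant in [1] where it changes from round to round during one upload.

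A job from round $s$ to round $f$ needs $t_f\ge t_s+c$. It also needs a bandwidth profile $b(\cdot)$ on $[t_s+c,t_f]$ with $\int r(b(u))\,du\ge z$. The profiles must sum to at most 1 at every time. In our lower bounds, the profiles and the times $t_k$ may depend on all types, including future ones.

Two special cases are useful.

- **Linear rates:** $r(b)=r(1)b$ for every job.
- **Private sub-bands:** each UE has its own channel, so a job just has a total duration $X$. We encode this as $c=X$ and $z=0$.

### B. Illustrative Example

Let $n=AG$, and let every job have the same $r$, with $c=G-1$ and $z=r(1/A)$. Under round robin, one group uploads while the others compute. After start-up, $n$ updates take time $G$.

A synchronous round with all $n$ UEs takes $G-1+r(1/A)/r(1/n)$, since an equal split is optimal by concavity. For linear rates this is $2G-1$, so the speedup is $2-1/G$. Shannon rates approach the same value as $g\to\infty$.

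### C. Problem Formulation

For $w\in(0,\infty)^n$, draw one job per UE and multiply the computing time and payload of job $i$ by $w_i$. Start all jobs at time 0, and let $\Theta(w)$ be the infimum of the times by which all can finish. Our benchmark is
$$\mathcal T(w)=\mathbb E\,\Theta(w).$$
It is nondecreasing in each coordinate and homogeneous of degree one, hence continuous. We exclude the trivial case $\mathcal T=0$. With private sub-bands, $\mathcal T(w)=\mathbb E\max_i w_iX_i$.

The *time per round* of a policy is $T=\liminf_K\mathbb E t_K/K$, and its *gain* is $\mathcal T(\nu)/T$.

Synchronous training with optimal bandwidth allocation delivers $n$ updates in expected time $\mathcal T(\mathbf 1)$. For equal frequencies $\nu_i=A/n$, the gain is therefore the *speedup* per update over synchronous training. Our problem is to find the largest possible gain. We do not study how many updates a given accuracy requires.

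## IV. Training Time Analysis

### A. Preliminaries

Call $\int b(u)\,du$ the *area* of a profile. Let $a_\xi(d)$ be the least area with which a job of type $\xi$ can finish within time $d$ of its dispatch, or $+\infty$ if it cannot.

By Jensen's inequality, constant profiles are optimal. So $a_\xi(d)$ is the least $a$ satisfying
$$0\le a\le d-c,\qquad (d-c)\,r\!\left(\frac{a}{d-c}\right)\ge z .$$
The map $(u,a)\mapsto ur(a/u)$, with value 0 at the origin, is continuous and concave on $0\le a\le u$. It is also nondecreasing in $u$. Hence $a_\xi$ is nonnegative, convex, lower semicontinuous and nonincreasing. For $d\ge c+z/r(1)$ it is at most $z/r(1)$, and otherwise it is infinite.

In any execution, write $d_J=t_f-t_s$ and $\alpha_J=a_{\xi_J}(d_J)$ for a job $J$. The bandwidth constraint gives
$$\sum_{J\text{ aggregated by round }K}\alpha_J\le t_K. \tag{1}$$

In the benchmark, scaled job $i$ has area function $\phi_i(D)=w_i\,a_{\xi_i}(D/w_i)$.

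**Lemma 1.** *Write $\Theta=\Theta(w)$. Then $\sum_i\phi_i(\Theta)\le\Theta$, and $\Theta\le D+\sum_i\phi_i(D)$ for every $D$.*

*Proof.* Every feasible finishing time $D$ satisfies $\sum_i\phi_i(D)\le D$. Lower semicontinuity gives the first claim.

For the second, suppose that $\sigma=\sum_i\phi_i(D)$ is finite. Then $w_ic_i\le D$ for all $i$. If $\sigma=0$, no bandwidth is needed. Otherwise spread area $\phi_i(D)$ evenly over $[w_ic_i,D+\sigma]$. This delivers payload $i$ using bandwidth at most $\phi_i(D)/\sigma$, and these bounds sum to 1. ∎

The next lemma splits the benchmark into shares, each depending on only one job.

**Lemma 2.** *For every $w$ there are functions $y_i(\xi)\in[0,1]$ and integrable $v_i(\xi)\ge0$ such that, with expectations under $\mathcal D_i$,*
$$\sum_i\mathbb Ey_i=1,\qquad \sum_iw_i\,\mathbb Ev_i\ge\mathcal T(w), \tag{2}$$
$$v_i(\xi)\le y_i(\xi)\,d+a_\xi(d)\quad\text{for all }d\ge0. \tag{3}$$

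*Proof.* Fix the types, and let $D^*$ be the smallest minimizer of $F(D)=D+\sum_i\phi_i(D)$. The minimum is at most $2\sum_iw_i(c_i+z_i/r_i(1))$, so it is integrable.

For proper convex functions whose domains share an interior point, the subdifferential of the sum is the sum of the subdifferentials [16, Theorem 23.8]. Hence there are subgradients $-Y_i\in\partial\phi_i(D^*)$ with $\sum_iY_i=1$. Each $Y_i$ is nonnegative because $\phi_i$ is nonincreasing. Take the lexicographically smallest such vector, and put
$$V_i=\frac{Y_iD^*+\phi_i(D^*)}{w_i}.$$

The subgradient inequality at $D=w_id$ gives $V_i\le Y_id+a_{\xi_i}(d)$. Lemma 1 gives $\sum_iw_iV_i=F(D^*)\ge\Theta(w)$. Define $y_i$ and $v_i$ by integrating $Y_i$ and $V_i$ over the types of the other UEs. ∎

For a job $J$ of UE $i$, we write $y_J=y_i(\xi_J)$ and $v_J=v_i(\xi_J)$.

### B. Analysis of Lower Bounds

Assumptions 1 and 2 are in force throughout.

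**Theorem 1.** *Consider a precomputed schedule in which UE $i$ uploads $N_i\ge1$ times in the first $K$ rounds. For every bandwidth allocation,*
$$\mathbb Et_K\ge\tfrac14\,\mathcal T(N_1,\dots,N_n).$$
*The constant improves to $1/3$ for linear rates and to $1/2$ for private sub-bands.*

*Proof.* See the Appendix. ∎

**Theorem 2.** *Consider a reservation policy with $\bar N_i=\mathbb EN_i(K)\ge K/S$ for all $i$. For every bandwidth allocation and every $\omega>1$,*
$$\mathbb Et_K\ge\frac{1-S(e/\omega)^\omega}{\omega+2}\;\mathcal T(\bar N_1,\dots,\bar N_n).$$

*Proof.* See the Appendix. ∎

The hypothesis is constraint (C4.2) of [1], taken in expectation. It limits only the mean participation period.

**Theorem 3.** *Let $n=AG$ with $G$ an integer. Consider either round robin with arbitrary laws $\mathcal D_i$, or any reservation policy with $\mathcal D_1=\dots=\mathcal D_n$. For every bandwidth allocation,*
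$$\mathbb Et_K\ge\left\lfloor\frac K{2G-1}\right\rfloor\mathcal T(\mathbf 1).$$

*Proof.* Fix $k$. Rounds $k+1,\dots,k+2G-1$ contain $2n-A$ uploads. At most $n-A$ of them were dispatched before round $k$, namely one per UE outside $\mathcal A_k$. So at least $n$ jobs have $k\le s<f\le k+2G-1$.

Under round robin these include a job of every UE; choose one per UE. With identical laws, choose the first $n$ of them in dispatch order. Each choice is made before the job's type is drawn, so the chosen types are independent with the common law.

In both cases, the chosen jobs are distributed as one synchronous batch. Their bandwidth profiles remain feasible if they all start at $t_k$ on separate UEs. Hence $\mathbb E(t_{k+2G-1}-t_k)\ge\mathcal T(\mathbf 1)$. Sum over disjoint blocks of rounds. ∎

**Corollary 1.** *Let $n=AG$ with $G$ an integer, and let the frequencies be equal.*

1. *A precomputed schedule has speedup at most 4.*
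2. *In either case of Theorem 3, the largest speedup over all instances is exactly $2-1/G$.*
3. *A reservation policy has speedup at most $(1+o(1))\ln G/\ln\ln G$ as $G\to\infty$, uniformly over $A$ and the laws.*

*Proof.* Parts 1 and 2 follow from Theorems 1 and 3 and Section III-B. For part 3, fix $\varepsilon>0$. Apply Theorem 2 for large $K$ with $S=2G$ and $\omega=(1+\varepsilon)\ln G/\ln\ln G$. Then $\omega\ln(\omega/e)=(1+\varepsilon-o(1))\ln G$, so $S(e/\omega)^\omega\to0$. ∎

## V. Joint Bandwidth Allocation and UE Scheduling

We first allocate bandwidth for a given schedule, and then choose the schedule.

### A. Bandwidth Allocation

Fix a precomputed schedule whose jobs have finite length. Let $w_i(k)$ be the reciprocal of the length of UE $i$'s job covering round $k$. Let $\Theta_k$ be $\Theta(w(k))$, evaluated at the types of these jobs.

**Lemma 3.** *There is a feasible execution in which round $k$ lasts $2\Theta_k$. With private sub-bands, $\Theta_k$ suffices. The allocation uses only the types of jobs already dispatched.*

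*Proof.* Consider a job of length $\ell$. Every round it covers has $\Theta_k\ge c/\ell$. This proves the private case.

In general, split round $k$ into two slots of duration $\Theta_k$. The job has $2\ell$ slots, and it finishes computing within the first $\ell$.

In each remaining slot, give it area $\phi_i(\Theta_k)$, spread evenly. Here $k$ is that slot's round, and $\phi_i$ uses the weights $w(k)$. This delivers at least $z/\ell$ per slot. By Lemma 1, the total area in a slot is at most its duration. ∎

### B. Precomputed Scheduling Policy

**Theorem 4.** *For every $\nu\in(0,1]^n$ with $\sum_i\nu_i=A$, there is a precomputed schedule with frequencies $\nu$ in which all jobs of UE $i$ have length at most $4/\nu_i$. With the allocation of Lemma 3,*
$$\limsup_K\mathbb Et_K/K\le4\,\mathcal T(\nu).$$
*For private sub-bands the constant is 2.*

*Proof.* Let $P_i\ge1$ be the power of two with $1/(2P_i)<\nu_i\le1/P_i$. Write $\nu=\sum_x\lambda_xx$ as a convex combination of vertices of
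$$\Big\{x:\ \tfrac1{2P_i}\le x_i\le\tfrac1{P_i}\text{ for all }i,\quad \sum_ix_i=A\Big\}.$$
At a vertex, every coordinate except possibly one, indexed by $i^*$, equals one of its bounds.

*A schedule for each vertex.* Partition $[0,A)$ into half-open intervals $I_i$ of lengths $x_i$, as follows.

- From the left end, place the UEs $i\ne i^*$ with $x_i\ge1/P_{i^*}$, in decreasing order of length.
- From the right end, place the other UEs $i\ne i^*$, again in decreasing order.
- Give the remaining interval to $i^*$.

Every interval other than $I_{i^*}$ is dyadic, and $I_{i^*}$ begins at a multiple of $1/P_{i^*}$. So each $I_i$ contains a dyadic interval of length $1/(2P_i)$ and lies in one of length $1/P_i$.

For $k=\sum_j\epsilon_j2^j$ in binary, put $\rho_k=\sum_j\epsilon_j2^{-j-1}$. In round $k$, select the owners of $\rho_k,\rho_k+1,\dots,\rho_k+A-1$. They are distinct, since each $I_i$ has length at most 1.

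A dyadic interval of length $1/P$ is hit in exactly one residue class of rounds modulo $P$. Hence consecutive uploads of UE $i$ are $P_i$ or $2P_i$ rounds apart. All endpoints are multiples of $1/(2\max_iP_i)$, so the schedule has period $2\max_iP_i$ and frequencies $x$.

*Mixing the vertices.* In phase $j=1,2,\dots$, run the schedule of each vertex $x$ for $\lceil j\lambda_x\rceil$ periods. The frequencies tend to $\nu$. A job of UE $i$ that crosses a switch has length at most $4P_i\le4/\nu_i$.

The first $K$ rounds contain $O(\sqrt K)$ switches. So all but $O(\sqrt K)$ of these rounds satisfy $w_i(k)\le1/P_i\le2\nu_i$ for every $i$, and hence $\mathbb E\Theta_k\le2\mathcal T(\nu)$. The other rounds satisfy $\mathbb E\Theta_k\le\mathcal T(\mathbf 1)$. Apply Lemma 3. ∎

**Corollary 2.** *Let $T^*$ be the infimum of the time per round over precomputed schedules with frequencies $\nu$ and all bandwidth allocations. Suppose that any staleness threshold is at least $4/\min_i\nu_i$. Then $\mathcal T(\nu)/4\le T^*\le4\mathcal T(\nu)$. With private sub-bands,*
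$$\tfrac12\,\mathbb E\max_i\nu_iX_i\ \le\ T^*\ \le\ 2\,\mathbb E\max_i\nu_iX_i. \tag{4}$$

### C. Reservation Policy

Slow jobs that cover a common round delay the server only once. The following policy creates such overlaps deliberately. After seeing a slow job, it places all its later attempts before that job's reserved round, on a finer grid.

**Theorem 5.** *For every $A$ and every sufficiently large integer $G$, there is a private-sub-band instance with $n=AG$ and a reservation policy with equal frequencies whose speedup is at least*
$$(1-o(1))\frac{\ln G}{\ln\ln G}.$$
*All its jobs have length $O(G\ln G)$.*

Together with Corollary 1, this determines the largest speedup of reservation policies, including the leading constant.

*Proof.* Put $R=\lceil m\ln^3m\rceil$ and $N=\lceil m\ln m\rceil$, where $m$ is the largest integer with $2(R+1)^m\le G$. Then $m\sim\ln G/\ln\ln G$ and $N=O(\ln G)$.

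There are $m$ *erratic* UEs. Their jobs are *slow* ($X=1$) with probability $q$, chosen below, and *fast* ($X=0$) otherwise. All other UEs are *instant*, with $X=0$.

Fill $A-1$ places in each round by cycling through $(A-1)G$ instant UEs. It remains to schedule $G$ UEs with one upload per round.

Divide the rounds into epochs of $L=(N+1)G$ rounds, numbered $1,\dots,L$ within each epoch. Rounds $1,\dots,G$ form a *roll call*, with the erratic UEs first and the instant UEs after them. Each of these two orders rotates by one place between epochs.

To *park* a UE is to reserve its round in the next roll call. All $G$ UEs park in round 0. The UE in round $G$ of an epoch is that epoch's *filler*. Put $\ell_j=2(R+1)^{m-j}$ for $1\le j\le m$.

> **Algorithm 1: Nested reservations in one epoch**
>
> 1. Set $p=2G$ and $j=1$, and open the search.
> 2. While the search is open, each dispatched erratic UE makes an *attempt*: it reserves round $p+\ell_j$. If the job is fast, increase $p$ by $\ell_j$. If it is slow, increase the level $j$ by one.
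> 3. Close the search after $m$ slow attempts or $R$ consecutive fast attempts.
> 4. Whenever the filler is dispatched, it reserves the first later free round of the epoch. If there is none, it parks.
> 5. Every other dispatched UE parks.

*Validity.* Each level has at most $R$ attempts, and
$$R\sum_{j'>j}\ell_{j'}=\ell_j-2.$$
So each new attempt reserves a round later than those of all earlier fast attempts, and earlier than those of all earlier slow attempts. These rounds are therefore distinct. They are also even and lie in $(2G,3G)$.

While the search is open, some erratic UE has made no slow attempt. Its outstanding reservation is its roll-call round or the round of a fast attempt, and so is at most $p$. Thus the current round is at most $p$, and every attempt reserves a future round.

When the filler is dispatched in round $k<L$, it takes round $k+1$ if that is free. Otherwise $k+1$ is even, and it takes the odd round $k+2$. No later attempt can claim either choice. Hence every round has exactly one upload. Every job has length at most $L+G=O(G\ln G)$.

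*Frequencies.* Let $Y$ be the number of attempts in an epoch, and put $\beta=(1-q)^R$. Level $j$ is reached with probability $(1-\beta)^{j-1}$, and then uses $(1-\beta)/q$ attempts on average. Therefore
$$\mathbb EY=\frac1q\sum_{j=1}^m(1-\beta)^j.$$

At $q=1/N$, this is at most $mN$. At $q=1/(N+1)$, we have $\beta\le e^{-(1+o(1))\ln^2m}$. So for large $m$,
$$\mathbb EY\ge m(N+1)(1-m\beta)\ge mN.$$
By continuity, some $q\in[1/(N+1),1/N]$ gives $\mathbb EY=mN$. Fix this $q$.

In expectation, the erratic UEs make $m(N+1)$ uploads per epoch, and the instant UEs make $(G-m)(N+1)$. The rotations equalize the long-run counts within each class. So every frequency is $(N+1)/L=1/G$.

*Time.* End every round as early as possible. By induction, $t_K$ is the largest total duration of a family of jobs aggregated by round $K$, no two of which cover a common round.

Let $p^*$ be the final value of $p$ in an epoch. All slow attempts of that epoch are dispatched by round $p^*$ and reserve later rounds. They all cover round $p^*+1$, so such a family contains at most one of them.

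The only other slow jobs are parking jobs. Each erratic UE parks once per epoch, so there are $mq$ slow parking jobs per epoch on average. The long-run expected time per epoch is therefore at most $1+mq$.

Finally, $\mathcal T(\mathbf 1)=1-(1-q)^m$. Since $mq\to0$ and $(N+1)q\ge1$, the speedup is at least
$$\frac{(N+1)\big(1-(1-q)^m\big)}{1+mq}\ge(1-o(1))\,m. \qquad ∎$$

Zero durations are only a convenience. Adding $\varepsilon$ to every duration adds at most $\varepsilon$ to the time per round.

## VI. Performance Evaluation

The evaluations in this section are analytical.

### A. Sharpness of the Constants

**The constants $1/2$ and $1/3$ in Theorem 1.** Let $A=1$. UE 0 has no payload, and its computing time is $1/q$ with probability $q$ and zero otherwise. UEs $1,\dots,m$ have $c=(m-1)L$, $z=L$ and $r(b)=b$.

A block consists of $L$ uploads of UE 0 followed by one upload of another UE, chosen cyclically. Let each block last for the larger of $L$ and the total duration of its jobs of UE 0. After start-up this is feasible, since each other UE computes for $m-1$ blocks and uploads in its own.

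By the law of large numbers, a period of $m$ blocks takes expected time $(1+o(1))mL$ as $L\to\infty$. The benchmark for one period is
$$\mathcal T(mL,1,\dots,1)=\mathbb E\max\{mLc_0,\,(2m-1)L\}\ge mL+(1-q)(2m-1)L.$$
Letting $L\to\infty$ and then $q\to0$ gives gains approaching $3-1/m$.

Large $m$ shows that $1/3$ is sharp for linear rates. For $m=1$, only one UE uses the band, so $1/2$ is sharp for private sub-bands. These examples use unequal frequencies.

**The upper constant in (4).** Take $n=2A-1$, equal frequencies and $X_i=1$. Any two consecutive rounds share a UE, so every round lasts at least 1. Since $\mathcal T(\nu)=A/(2A-1)$, we get $T^*\ge(2-1/A)\mathcal T(\nu)$. Let $A\to\infty$.

### B. Comparison with First-Come Aggregation

Consider private sub-bands with a common law of mean $\mu>0$. Aggregate whenever $A$ updates are ready, with uniform tie-breaking and no staleness threshold. The frequencies are equal by symmetry.

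We count work, as in the renewal arguments of [3]. At least $n-A+1$ UEs are busy at almost every time, and at most $n+AK$ jobs start before $t_K$. Hence $(n-A+1)\,\mathbb Et_K\le(n+AK)\mu$, and the speedup is at least
$$\frac{n-A+1}{n}\cdot\frac{\mathbb E\max_iX_i}{\mu}.$$

For example, let $X=c+z/\ln(1+\gamma h)$, with fixed $c,z,\gamma>0$ and a Rayleigh coefficient $h$ drawn once per upload. Then $\Pr(X>x)=\Theta(x^{-2})$, so $\mu$ is finite and $\mathbb E\max_iX_i=\Theta(\sqrt n)$.

For integer $G\ge2$, first-come aggregation thus has speedup $\Omega(\sqrt n)$. On the same instance, Theorem 3 keeps every reservation policy below 2.

## VII. Conclusions

For independent local iterations with one channel state per upload, the attainable speedup depends on when the server commits to a UE. With equal frequencies, precomputed schedules gain at most a constant factor over synchronous training. The best reservations made at dispatch gain $(1+o(1))\ln G/\ln\ln G$ on the most favourable instances. Polynomial gains require leaving the aggregation round open after dispatch.

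Two constants remain undetermined for precomputed schedules with general concave rates. The largest gain lies between 3 and 4 for arbitrary frequencies, and between 2 and 4 for equal frequencies.

## Appendix

### Proof of Theorem 1

Apply Lemma 2 with $w_i=N_i$. Number the $M=AK$ aggregated jobs in order of their final rounds, breaking ties in a fixed way. Let $\tau_j$ be the aggregation time of job $j$, with $\tau_0=0$. Let $j^-$ be the previous job of the same UE, or 0 if there is none. By (3),
$$v_j\le y_j(\tau_j-\tau_{j^-})+\alpha_j. \tag{5}$$

The times $\tau_j$ may depend on the future. We compare them with an auxiliary clock that does not:
$$u_0=0,\qquad u_j=\max\big\{u_{j-1},\ (1-y_j)u_{j-1}+y_ju_{j^-}+v_j\big\}.$$

*Upper bound on the clock.* We claim that $u_j\le\tau_j+\sum_{l\le j}\alpha_l$. By induction, the first term of the maximum satisfies this bound. By induction and (5), the second is at most
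$$(1-y_j)\tau_{j-1}+y_j\tau_{j^-}+\sum_{l<j}\alpha_l+y_j(\tau_j-\tau_{j^-})+\alpha_j\ \le\ \tau_j+\sum_{l\le j}\alpha_l.$$
This proves the claim. By (1), $u_M\le2t_K$. With private sub-bands all $\alpha_l$ vanish, so $u_M\le t_K$.

*Lower bound on the clock.* The clock is nondecreasing, and it is integrable because $u_M\le\sum_jv_j$. Its definition gives
$$u_j-u_{j-1}\ge v_j-y_j(u_{j-1}-u_{j^-}).$$
The difference $u_{j-1}-u_{j^-}$ depends only on jobs $1,\dots,j-1$, so it is independent of $y_j$. Over the jobs of any one UE, these differences sum to at most $u_M$.

Take expectations, sum over $j$ and use (2):
$$\mathbb Eu_M\ \ge\ \sum_iN_i\,\mathbb Ev_i-\Big(\sum_i\mathbb Ey_i\Big)\mathbb Eu_M\ \ge\ \mathcal T(N_1,\dots,N_n)-\mathbb Eu_M.$$
Together with the upper bound, this gives the constants $1/4$ and $1/2$.

*Linear rates.* Deleting the payloads leaves a feasible private-sub-band execution, so $\mathbb E\max_iN_ic_i\le2\,\mathbb Et_K$. Every job needs area $z/r(1)$, so (1) gives $\sum_iN_i\,\mathbb E[z_i/r_i(1)]\le\mathbb Et_K$.

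In the benchmark, the jobs can all finish computing and then upload one at a time. Hence
$$\Theta(N_1,\dots,N_n)\le\max_iN_ic_i+\sum_iN_iz_i/r_i(1).$$
Taking expectations gives the constant $1/3$. ∎

### Proof of Theorem 2

Apply Lemma 2 with $w_i=\bar N_i$, and put $\delta=(e/\omega)^\omega$. We may assume that $S\delta<1$. Define the *load* of round $k$ by
$$\Lambda_k=\sum_{J\text{ covers }k}y_J.$$

*Step 1: a fixed round rarely has a large load.* Whether a job covers round $k$ is decided before its type is drawn. Go through the dispatches of rounds $0,\dots,k-1$ in order. For each job $J$ covering $k$, multiply by $\omega^{y_J}/\mathbb E\omega^{y_i}$, where $i$ is its UE.

The running product is a martingale of mean one, and it ends with exactly one factor per UE. Since $\omega^y\le1+(\omega-1)y$ on $[0,1]$, (2) gives
$$\mathbb E\omega^{\Lambda_k}=\prod_i\mathbb E\omega^{y_i}\le e^{\omega-1}.$$
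By Markov's inequality, $\Pr(\Lambda_k>\omega)\le\delta$.

*Step 2: discard jobs dispatched into a large load.* Consider a job from round $s$ to a round $f\le K$. *Keep* it if the previously dispatched jobs covering round $s+1$ have total $y$-value at most $\omega$. Otherwise discard it.

A discarded job has $\Lambda_{s+1}>\omega$. Each UE is dispatched at most once per round, so UE $i$ has at most $K\delta\le S\delta\bar N_i$ discarded jobs in expectation. The decision to keep a job precedes the draw of its type. Therefore
$$\mathbb E\sum_{J\text{ kept}}v_J\ \ge\ (1-S\delta)\sum_i\bar N_i\,\mathbb Ev_i\ \ge\ (1-S\delta)\,\mathcal T(\bar N_1,\dots,\bar N_n). \tag{6}$$

*Step 3: charge the kept jobs to time.* Fix a round $k$ covered by a kept job. Let $J$ be the last such job to be dispatched, say in round $s$. All other kept jobs covering $k$ also cover $s+1$, so their total $y$-value is at most $\omega$. Including $J$, the kept load of round $k$ is at most $\omega+1$.

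By (3) and (1),
$$\sum_{J\text{ kept}}v_J\ \le\ \sum_{k=1}^K(t_k-t_{k-1})\sum_{\substack{J\text{ kept}\\ J\text{ covers }k}}y_J+\sum_{J\text{ kept}}\alpha_J\ \le\ (\omega+2)\,t_K.$$
Take expectations and combine with (6). ∎
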